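# Learning Weak Nash Equilibria from Private Batches: A Nearly Quadratic Cost at Constant Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how to learn a stationary weak ε-Nash equilibrium of a discounted general-sum Markov game when each player has its own batch of $k$ independent transitions. The players share a random seed and may exchange $b$ bits. Fix the accuracy, the discount factor, the numbers of players and actions, and the concentrability coefficient. A randomized form of Bellman residual minimization then succeeds with $k=O(|S|+|S|^2/(b+1))$, where $S$ is the state space. Our main result is the nearly matching lower bound $(k+|S|)(b+1)\ge |S|^{2-o(1)}$. It holds for a small constant ε, with regret averaged uniformly over the states, in two-player turn-based games with two actions and concentrability at most 4. In contrast, $O(|S|\ln|S|)$ uniform samples and no communication suffice for zero-sum games, for common-payoff games, and for time-dependent strategies.

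## 1 Introduction

Batch reinforcement learning builds strategies from logs of past interactions. It was brought to general-sum Markov Games (MGs) by [Pérolat et al., 2016]. Samples control averages more easily than maxima, so that work introduced the *weak* ε-Nash equilibrium, whose regret is small on average over the states. It showed that such an equilibrium can be obtained by minimizing Bellman residuals.

That work and its successors, such as [Zhang et al., 2023], use one database to compute the strategies of all players. Nash equilibrium, however, describes players who decide separately, and such players usually hold separate data. [Kearns et al., 2000] noted that their planner must be run in a single common copy, because independent copies may select incompatible equilibria. Failures of independently trained agents are also observed in practice [Lanctot et al., 2017]. We ask how much data, or how much communication, replaces the common database.

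The closest theory is that of replicability [Impagliazzo et al., 2022]. In a Markov decision process, making two runs return *exactly* the same policy takes a number of samples quadratic in $|S|$ [Karbasi et al., 2023, Hopkins et al., 2025b]. This suggests a quadratic cost for ordinary ε-Nash equilibria, which one miscoordinated state can destroy. *Approximate* agreement, on the other hand, has nearly linear cost, both in that setting [Karbasi et al., 2023] and in classification [Hopkins et al., 2025a]. A weak equilibrium tolerates arbitrary play in a constant fraction of the states. One would therefore expect it to be cheap, and we confirm this in three cases.

We show that the expectation fails for stationary strategies in general-sum games. For a small constant accuracy and bounded concentrability, the number of samples per player is $|S|+|S|^2/(b+1)$ up to a factor $|S|^{o(1)}$, for every $b\le|S|^{1-\Omega(1)}$. The bound is unconditional and allows unlimited computation. It is a statistical counterpart of the hardness result of [Daskalakis et al., 2023], which assumes the PCP-for-PPAD conjecture. A proof of that conjecture appears in [OpenAI, 2026]. Its statement concerns fully specified instances, and we do not use it.

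The proof builds games in which every weak equilibrium solves most equations of a sparse linear system to polynomially small error. Approximate agreement then forces nearly exact agreement. The construction adapts the following ideas:

- the threshold gadgets of [Daskalakis et al., 2023];
- the embedding of paths in fixed-point problems of [Hirsch et al., 1989], with the coded vertices of [Rubinstein, 2016];
- the quadratic encoding of [Arora et al., 1998];
- the clustering of approximate codewords of expander codes [Sipser and Spielman, 1996, Anshu et al., 2023];
- the resampling chains of [Huang and Sellke, 2025].

We first recall the setting, define learning from private batches and treat the three easy cases. Then we prove the upper bound, which also covers function approximation. Finally, we show how weak equilibria can compute reliably, and we deduce the lower bound (Theorem 2).

## 2 Background

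A MG has a finite state space $S$, $N$ players with finite action sets, a transition law $p(s'|s,a)$, deterministic rewards $r^i(s,a)\in[-1,1]$ and a discount factor $\gamma\in(0,1)$. We write $V=1/(1-\gamma)$ and $pv(s,a)=\sum_{s'}p(s'|s,a)v(s')$. Let $Z$ be the set of pairs of a state and a joint action, and $A$ the largest number of joint actions in a state. The game is *turn-based* if in each state only one player, its *owner*, has a choice.

Strategies are stationary unless stated otherwise. The value of a joint strategy $\pi$ for player $i$ is $v^i_\pi$, and its regret is
$$R^i_\pi(s)=\max_{\sigma^i}v^i_{\sigma^i,\pi^{-i}}(s)-v^i_\pi(s).$$
A Nash equilibrium is a joint strategy whose regrets all vanish. One always exists [Fink, 1964].

Let $\mu$ be an initial distribution on $S$ and $\nu$ a data distribution on $Z$. Let $d_\sigma$ be the normalized discounted occupancy measure on $Z$ of a joint strategy $\sigma$ started from $\mu$. The concentrability coefficient is $C=\sup_\sigma\max_z d_\sigma(z)/\nu(z)$. For any function $v$ on $S$, telescoping gives
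$$E_\mu[v^i_\sigma-v]=V\,E_{(s,a)\sim d_\sigma}\big[r^i(s,a)+\gamma\, pv(s,a)-v(s)\big].\tag{1}$$

## 3 Weak ε-Nash Equilibrium and Private Batches

**Definition 1** ([Pérolat et al., 2016]). A joint strategy $\pi$ is a weak ε-Nash equilibrium if
$$\operatorname{gap}(\pi):=\frac1N\sum_{i}E_{s\sim\mu}R^i_\pi(s)\le\varepsilon .$$

The original definition allows an $L_p$ norm over states and an $L_q$ norm over players. We take $p=q=1$, the weakest choice, so our lower bound holds for all $p,q\ge1$.

**Definition 2.** In a $(k,b)$-protocol the players observe a common random seed. Player $i$ receives a batch $D^i$ of $k$ tuples $(s,a,(r^1,\dots,r^N),s')$, with $(s,a)\sim\nu$ and $s'\sim p(\cdot|s,a)$. All tuples are independent. A message in $\{0,1\}^b$ is then announced, which may be any function of the seed and of all the batches. Player $i$ outputs $\pi^i$ as a function of $D^i$, the seed and the message.

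This covers every interactive exchange of $b$ bits. It also covers private randomness, which can be made part of the seed.

**Proposition 1.** *Fix $\varepsilon,\gamma,N,A,C$ and let $\nu$ be uniform. There is a $(k,0)$-protocol with $k=O(|S|\ln|S|)$ and expected gap at most ε in each of the following cases:*

1. *two-player zero-sum games;*
2. *common-payoff games;*
3. *general-sum games, if strategies and deviations may depend on time and regret is measured from time 0.*

*Proof.* With probability arbitrarily close to one, every batch contains every pair at least $c\ln|S|$ times, for a constant $c$ of our choice.

In cases 1 and 2, the optimal $Q^*$ is the fixed point of a γ-contraction, and the empirical operator is also a γ-contraction. Fix $\alpha>0$. By Hoeffding's inequality at $Q^*$, with high probability each player's empirical fixed point is within $\alpha$ of $Q^*$.

In case 1, each player uses a maximin strategy of its own estimate. The gap is at most $4\alpha V$.

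In case 2, the players add to the entries the same independent uniform perturbations in $[0,\sqrt\alpha]$. Each plays its part of the best joint action. In a given state, except with probability $4A^2\sqrt\alpha$, the perturbed entries of $Q^*$ are more than $2\alpha$ apart. All players then select the same $\sqrt\alpha$-optimal action. By (1), the expected gap is $O(CV^2A^2\sqrt\alpha)$.

In case 3, each player runs $H$ steps of backward induction, with $m$ fresh samples per pair at each step. It rounds the stage payoffs to a grid of mesh $\eta\le1$, with a fresh common random offset, and applies a fixed equilibrium selection. Values stay bounded by $2V$. Let $\delta_h$ be the largest probability, over states, that two runs obtain different stage games at step $h$. Then
$$\delta_h\le (4NAV/\eta)(\delta_{h+1}+m^{-1/2}),\qquad\delta_H=0 .$$
Telescope along the first player's run. The regret is $O(V(\eta+\gamma^H))$, plus the sampling errors and disagreements met on the way. The state distribution of any strategy is dominated by the sum of those of the at most $A^H$ fixed action sequences. The expectation of these extra terms therefore tends to zero as $m\to\infty$, uniformly in $|S|$. ∎

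## 4 Bellman Residual Sampling in Markov Games

Let $\mathcal H$ be a finite class of pairs $h=(\pi,Q)$ with $Q^i:Z\to[-V,V]$, and let $d=\max(1,\ln|\mathcal H|)$. Set
$$v^i(s)=E_{a\sim\pi}Q^i(s,a),\qquad g^i(s)=\max_{a^i}E_{a^{-i}\sim\pi^{-i}}Q^i(s,a)-v^i(s).$$
We use the following variant of the two residuals of [Pérolat et al., 2016]:
$$J(h)=\frac1N\sum_iE_\nu\big[\,|r^i+\gamma\,pv^i-Q^i|+g^i\,\big].$$

**Lemma 1.** $\operatorname{gap}(\pi)\le2CV\,J(\pi,Q)$.

*Proof.* Apply (1) with $v=v^i$ and split the integrand as $(r^i+\gamma pv^i-Q^i)+(Q^i-v^i)$. Given the state, the second term has mean zero under $\pi$, and mean at most $g^i$ under a best response of player $i$. Subtract the two identities and use $d_\sigma\le C\nu$. ∎

The empirical residual of a batch is
$$\hat J(h)=\frac1{Nk}\sum_i\Big[\sum_{z\in Z}\Big|\sum_{j:(s_j,a_j)=z}\big(r^i_j+\gamma v^i(s'_j)-Q^i(z)\big)\Big|+\sum_jg^i(s_j)\Big].$$
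Its mean $\bar J$ satisfies $J\le\bar J\le J+\Delta$. For deterministic dynamics, $\Delta=0$. In general one can take $\Delta=2V\sqrt{|Z|/k}$, because the inner sum at $z$ has variance at most $4V^2k\nu(z)$.

The protocol combines the exponential mechanism with correlated sampling [Ghazi et al., 2021, Bun et al., 2023], and adds a hash. Player $i$ forms the distribution $G_i(h)\propto\exp(-\lambda\hat J_i(h))$ from its own batch. The seed gives each $h$ an independent exponential variable $\xi_h$ and an independent uniform label in $\{0,1\}^b$. Player 1 finds the minimizer $h_1$ of $\xi_h/G_1(h)$ and announces its label. Player $i$ finds the minimizer $h_i$ of $\xi_h/G_i(h)$ among candidates with that label, and plays its part of $h_i$.

**Theorem 1.** *With $\kappa=18V^2\lambda^2/k$, this protocol satisfies*
$$E\operatorname{gap}\le2CV\Big(\min_{\mathcal H}J+\Delta+\frac{d+\kappa}{\lambda}\Big)+8NV\,\frac{\kappa+\sqrt\kappa}{b+1}.$$

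*Proof.* We first bound the overfitting, as in [Xu and Raginsky, 2017]. Let $u=E\langle G_1,\bar J-\hat J_1\rangle$. The normalizing constants of $G_1$ and $G_2$ have the same law, so $E\,\mathrm{KL}(G_1\|G_2)=\lambda u$.

One sample changes $\hat J(h)$ by at most $6V/k$. Hence $\hat J(h)$ is sub-Gaussian with variance proxy $9V^2/k$. Apply the Donsker–Varadhan inequality to $2\lambda(\bar J-\hat J_1)$ with reference $G_2$, which is independent of $D^1$. This gives $2\lambda u\le\lambda u+\kappa$, so $\lambda u\le\kappa$. Since $\langle G_1,\hat J_1\rangle\le\min\hat J_1+d/\lambda$ and $h_1\sim G_1$,
$$EJ(h_1)\le\min J+\Delta+(d+\kappa)/\lambda .$$

We now bound the disagreement, as in [Li and Anantharam, 2021]. Condition on the batches and on $h_1=h$, and put $\ell=G_1(h)/G_2(h)$. The variable $\tau=\xi_h/G_1(h)$ and the variables $\xi_{h'}-\tau G_1(h')$, for $h'\ne h$, are independent standard exponentials. So player 2 prefers $h'$ to $h$ with probability at most $(\ell G_2(h')-G_1(h'))_+$. Their labels coincide with probability $2^{-b}$.

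Let TV be the total variation distance between $G_1$ and $G_2$. The event $h_2\ne h$ has probability at most
$$\min\big(1,2^{-b}(\ell-1)_+\big)+2^{-b}\,\mathrm{TV}\le\frac{(\ln \ell)_+}{\ln(1+2^b)}+2^{-b}\,\mathrm{TV},$$
by convexity of the exponential. Moreover $E_{G_1}(\ln \ell)_+\le\mathrm{KL}+\mathrm{TV}$ and $\mathrm{TV}\le\sqrt{\mathrm{KL}}$. Thus $P(h_2\neq h_1)\le4(\kappa+\sqrt\kappa)/(b+1)$. Conclude with Lemma 1, a union bound over the players, and $\operatorname{gap}\le2V$. ∎

**Corollary 1.** *Taking $k=\operatorname{poly}(C,V,N,1/\varepsilon)\,(d+d^2/(b+1))$ gives $E\operatorname{gap}\le2CV(\min_{\mathcal H}J+\Delta)+\varepsilon$. For fixed $\varepsilon,\gamma,N,A,C$, expected gap ε is attainable in all MGs with $k=O(|S|+|S|^2/(b+1))$.*

*Proof.* Choose $\lambda=8CVd/\varepsilon$. For the second claim, let $\mathcal H$ be a grid of small constant mesh in the space of all pairs $(\pi,Q)$. Then $d=O(|S|)$. A grid point next to a Nash equilibrium and its $Q$-functions has small residual. Finally, $\Delta$ is small once $k/|S|$ is large. ∎

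## 5 Computing with Weak Equilibria

The incentives in a weak equilibrium have constant precision, and they may fail on any small fraction of the states. This section shows that they can nevertheless store and compare $L$-bit numbers, using $\exp(O(L^{2/3}))$ states.

### 5.1 Circuits

A *word* is a function $f:\Omega\to[-1,1]$, where $|\Omega|$ is a power of two. Its norm $\|f\|$ is the mean of $|f|$. The norm of a tuple of words is the sum of their norms. A *scalar* is a word on one point.

A *gate* prescribes a word from other words $f_1,\dots,f_m$ by
$$\omega\mapsto\varphi_\omega\big(K_1f_1(\omega),\dots,K_mf_m(\omega)\big).$$
Each $K_l$ is a Markov kernel that sends the uniform distribution to the uniform distribution. Each $\varphi_\omega:[-1,1]^m\to[-1,1]$ is continuous.

**Definition 3.** A *circuit* is a list of words that depends on an integer $t$. Some words are inputs, and each of the others has a gate. Cycles are allowed. The index sets have size $2^{O(t^2)}$. The number of words, the wiring between words, and a finite set containing all the $\varphi_\omega$ do not depend on $t$. A *δ-solution* is an assignment in which every word is within δ of what its gate prescribes.

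To avoid tracking constants, we reason about sequences of δ-solutions with $\delta\to0$ and arbitrary $t$. We write $f\approx g$ when $\|f-g\|\to0$, and we pass to subsequences so that all scalars converge. Gates preserve $\approx$, because the kernels are contractions and the $\varphi_\omega$ are uniformly continuous. By contradiction, a conclusion proved for all such sequences holds to any prescribed accuracy for some $\delta>0$ independent of $t$.

We now realize gates in a two-player game. Fix $\beta\le1/2$. A *sink* pays nothing and leads to a uniformly random sink. A *threshold state* $s$ has an owner, a threshold $\tau_s\in[-1,1]$ and a distribution $\Lambda_s$ on states of the other player.

- Action 0 pays $\gamma\beta\tau_s$ to the owner and leads to a random sink.
- Action 1 pays the owner nothing. With probability β the next state is drawn from $\Lambda_s$, and otherwise it is a random sink.

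The other player receives a reward in $[-1,1]$ that depends on the action. Its expectation under $\pi$ is the *signal* $e(s)$.

All values are bounded by 2. The value of a state for its non-owner is therefore within $2\beta$ of its signal. So if $|\Lambda_se-\tau_s|\ge4\beta$, the action $\mathbf 1[\Lambda_se>\tau_s]$ has advantage at least $2\gamma\beta^2$. Call $s$ *rational* if its owner's regret at $s$ is at most $2\gamma\beta^3$. A rational state then plays that action with probability at least $1-\beta$.

**Lemma 2.** *For each continuous $\varphi:[-1,1]^m\to[-1,1]$ and each $\zeta>0$ there is a fixed finite set of threshold states, called a wire, with the following property for all small enough β. The wire reads distributions $\Lambda_1,\dots,\Lambda_m$ on states of player 2. Let $y$ be the mean signal of its own states of player 2. If all its states are rational, then $y$ is within ζ of $\varphi(\Lambda_1e,\dots,\Lambda_me)$, and within ζ of a number that depends only on $\pi^1$.*

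*Proof.* By the Stone–Weierstrass theorem, the functions $\exp\langle w,\cdot\rangle$ with $w\in\mathbb N^m$ span a dense space. So $\varphi$ is within $\zeta/2$ of a finite sum $\sum_h\psi_h(\langle w_h,\cdot\rangle)$, with smooth $\psi_h$ and probability vectors $w_h$.

Put $\tau_j=-1+2j/M$. For $1\le j\le M$, give player 1 a state $(h,j)$ with threshold $\tau_j$ and distribution $\sum_lw_{hl}\Lambda_l$. Define
$$\hat y=\sum_h\Big[\psi_h(-1)+\sum_j\big(\psi_h(\tau_j)-\psi_h(\tau_{j-1})\big)\pi^1(1|h,j)\Big].$$
For a large enough constant $M'$, choose the rewards of player 2 so that the mean signal of these states is $\hat y/M'$.

Give player 2 a further $M$ states, with thresholds $\tau_j/M'$ and the uniform distribution on the states $(h,j)$. They pay $-1$ to player 1 for action 0 and $+1$ for action 1.

Take $\beta\le1/(4MM')$. In each family of $M$ thresholds, all states but at most one play the prescribed action with probability at least $1-\beta$. Hence $\hat y$ is within $\zeta/2+O(1/M)$ of $\varphi$, and $y$ is within $O(1/M)$ of $\hat y$ clipped to $[-1,1]$. Take $M$ large. ∎

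### 5.2 Codes

Let $I$ have size $t$ or $t^2$. View a tensor $X\in\mathbb F_2^{I\times I\times I}$ as a trilinear form. Its *code* is the word $[X](\alpha)=(-1)^{X(\alpha_1,\alpha_2,\alpha_3)}$ on $(\mathbb F_2^I)^3$. A nonzero $m$-linear form is nonzero on at least a fraction $2^{-m}$ of its arguments. Distinct codes are thus at distance at least $1/4$.

Put $L=t^3$. By writing positions in base $t$, a *string* in $\mathbb F_2^L$ becomes a tensor with $|I|=t$. The outer product $X\otimes X'$ of two strings becomes a tensor with $|I|=t^2$, by pairing corresponding digits.

Call a linear map *simple* if it is a sum of boundedly many Kronecker products $A_1\otimes A_2\otimes A_3$. Let $\mathbf e_j$ be the unit strings. The following maps are simple:

- the shift $\mathrm{sh}:\mathbf e_j\mapsto\mathbf e_{j+1}$, with $\mathbf e_L=0$, and its transpose (one term for each of the three carry patterns);
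- the maps $X\mapsto\mathbf e_0\otimes X$ and $X\mapsto X\otimes\mathbf e_0$;
- a pair of simple maps acting on the two factors of an outer product;
- the diagonal map, which sends $X\otimes X'$ to the pointwise product $X\circ X'$.

We use one result from property testing [Alon et al., 2005, Bhattacharyya et al., 2010]. *For each $r>0$ there is $\tau>0$, independent of the dimension, with the following property. If an $\mathbb F_2$-valued function on an $\mathbb F_2$-vector space sums to zero over a uniformly random four-dimensional parallelepiped with probability at least $1-\tau$, then it agrees with a polynomial of degree at most 3 outside a fraction $r$ of the points.*

**Lemma 3.** *There are acyclic circuits and a constant $\tau_0>0$ such that:*

*(a) From any word $f$ one obtains a word $\operatorname{Dec}f$ and a score $\operatorname{rej}f$, prescribed in $[0,1]$. If $\|f-[X]\|\le1/16$, then $\operatorname{Dec}f\approx[X]$. If $f\approx[X]$, then $\operatorname{rej}f\approx0$. If $\operatorname{rej}f\le\tau_0$, then $\operatorname{Dec}f\approx[X]$ for some $X$.*

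*(b) From words that are $\approx$ codes, one obtains up to $\approx$ the codes of sums and of images under simple maps, any fixed bit of a string, the sum of its bits, and the truth values of identities $X=X'$ and $X''=X\otimes X'$.*

*Proof.* (a) Let $\operatorname{Dec}f(\alpha)$ be the clipping to $[-1,1]$ of
$$2\,E_\xi\prod_{\sigma\in\{0,1\}^3}f(\xi_1+\sigma_1\alpha_1,\ \xi_2+\sigma_2\alpha_2,\ \xi_3+\sigma_3\alpha_3).\tag{2}$$
For each fixed α, all eight points are uniform, so (2) is computed by gates. Suppose $f$ is within $1/16$ of $(-1)^P$, with $P$ of degree at most 3. Then the clipped value is $(-1)^{X(\alpha)}$, where $X$ is the third derivative of $P$ along the three blocks. This derivative is trilinear, and it equals $P$ when $P$ is trilinear.

Let $1-2\operatorname{rej}f$ be the mean product of $f$ over a random four-dimensional parallelepiped. If the score is small, then $\|f\|$ is close to 1, so $f$ is close to its sign. The cited result applies to this sign.

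(b) Formula (2) evaluates a code at any prescribed family of points. The code of $(A_1\otimes A_2\otimes A_3)X$ is $[X](A_1^\top\alpha_1,A_2^\top\alpha_2,A_3^\top\alpha_3)$. Sums of tensors correspond to products of codes. A bit, and the sum of the bits, are single evaluations.

Each identity says that a 3-linear or 6-linear form vanishes. For $X''=X\otimes X'$, this form is obtained by evaluating $X''$ at $(\alpha_l\otimes\alpha'_l)_{l\le3}$. The frequency of nonzero values is either 0 or at least $1/64$, and a continuous gate separates these cases. ∎

### 5.3 Following a Path

A *path* is a sequence $c_0,\dots,c_T$ of tuples of words, with $T\ge2$, mutual distances at least $1/4$, and $c_0$ identically 1. It may depend on $t$ and on inputs. Set $c_{-1}=c_0$ and $c_{T+1}=c_T$.

A *stepper* is a circuit that maps a tuple $f$ to three tuples and a score prescribed in $[0,1]$. For some constants $r_0,\tau_0>0$ it must satisfy:

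- **(S1)** If the score is at most $\tau_0$, the three tuples are $\approx(c_{j-1},c_j,c_{j+1})$ for some $j$.
- **(S2)** If $\|f-c_j\|\le r_0$, the same holds with this $j$. If $f\approx c_j$, the score is $\approx0$.

We turn the path into a curve. Let $c(x)=c_j$ for $|x-j|\le1/3$, with linear interpolation in between. Let $B(x)$ go around the boundary of $[-1,1]^2$ at constant speed and with period 1, starting at a corner. Define
$$\Gamma(x)=\big(\min(x,1),\ B(x),\ c(x),\ c(x-\tfrac12)\big),\qquad0\le x\le T .$$
We call the last three components the *clock*, *slot* 0 and *slot* 1. The curve is Lipschitz uniformly in $t$, and it is affine on $[0,1/4]$.

**Lemma 4.** *Given a stepper, there is a circuit with a scalar input $u$, called the drive, and a tuple $F$ such that:*

*(a) $F\approx\Gamma(x)$ for some $x$, which is unique up to $\approx$.*

*(b) $x\approx T$ if $\lim u>0$, and $x\approx0$ if $\lim u<0$.*

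*(c) The circuit provides two readings, whose weights have nonnegative limits with sum 1. A reading with positive limiting weight is $\approx c_j$ for some $j$ with $|j-x|\le1$.*

*Proof.* Write $\langle\cdot\rangle$ for clipping to $[0,T]$.

*Decoding.* By radial projection, each point of the square with sup norm at least $1/2$ has a *phase* in $\mathbb R/\mathbb Z$. Choose continuous functions on the square, $\chi_0,\chi_1\ge0$ with sum 1 and $o_0,o_1\in[-0.3,0.3]$, such that wherever the phase is defined:

- $\chi_\ell=0$ if the phase is at distance at least $0.28$ from $\ell/2$;
- $o_\ell$ is the signed distance from $\ell/2$ to the phase, if this distance is at most $0.3$.

Evaluate these functions at the clock of $F$, and apply the stepper to each slot $\ell$. If it returns the triple of index $j$, put $x_\ell=\langle j+\ell/2+o_\ell\rangle$. The distances among this triple and $c_0$ reveal whether $j$ is $0$, $1$ or $T$. Gates can therefore produce, for any scalar $v$, a tuple
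$$G_\ell(v)\approx\Gamma(\langle x_\ell+v/20\rangle).$$

Suppose $\|F-\Gamma(x)\|\le r$, with $r$ below a small constant. The phase is then within $O(r)$ of $x$. If $\chi_\ell>0$, then $x$ is within $1/3$ of some $j+\ell/2$, so slot $\ell$ is within $r$ of $c_j$. By (S2), all slots of positive weight give the same value $x_\ell=\hat x$. This value is the representative of the phase nearest to $x$, clipped to $[0,T]$. Thus
$$|\hat x-x|=O(r),\qquad\|F-\Gamma(\hat x)\|=O(r).\tag{3}$$
This gives uniqueness in (a). Once (a) is proved it also gives (c), with weights $\chi_\ell$ and the middle outputs of the steppers as readings.

*A chord inequality.* For $x\ge1/4$ and $h\in[0,1]$, we claim
$$\big\|\Gamma(x)-(1-h)\Gamma(x-\tfrac1{20})-h\Gamma(0)\big\|\ge\tfrac1{50}.\tag{4}$$
If $x\le1$, the first component contributes at least $1/20$. If $x>1$, one slot equals the same $c_j$, with $j\ge1$, at both $x$ and $x-1/20$. That slot contributes at least $h/4$, and the clock contributes at least $0.4-4h$. One of these is at least $1/50$.

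*Feedback.* Define the scalar
$$\iota=\min\Big(1,\ \sum_\ell\chi_\ell\big(\text{score}_\ell+\|F-G_\ell(0)\|\big)\Big).$$
By (S2) and (3), if $F$ is $\approx$ a point of $\Gamma$, then $\iota\approx0$.

Fix a small constant $\tau>0$. Let $h=0$ for $\iota\le\tau$ and $h=1$ for $\iota\ge2\tau$. Let $v=u$ for $\iota\le0$ and $v=-1$ for $\iota\ge\tau$. Interpolate both linearly. Close the circuit with the gates
$$F=(1-h)\sum_\ell\chi_\ell G_\ell(v)+h\,\Gamma(0).$$

If $\lim\iota\ge2\tau$, then $F\approx\Gamma(0)$ and $\iota\approx0$, a contradiction. So $\lim\iota<2\tau$. Applying (S1) to a slot of weight at least $1/2$ shows that $F$ is eventually within $5\tau$ of $\Gamma$. By (3), for τ small enough,
$$\|F-\Gamma(\hat x)\|\le\tfrac1{100},\qquad F\approx(1-h)\Gamma(\langle\hat x+v/20\rangle)+h\Gamma(0).$$

Suppose $\lim\iota\ge\tau$, so that $v\approx-1$. If $\hat x\ge1/4$, this contradicts (4). If $\hat x\le1/4$, then $F$ is $\approx$ a point of the affine part of $\Gamma$, so $\iota\approx0$, again a contradiction.

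Hence $\lim\iota<\tau$ and $h\approx0$. It follows that $F\approx\Gamma(x)$ with $x=\langle\hat x+v/20\rangle$. Then $\iota\approx0$, $v\approx u$ and $\hat x\approx x$. We obtain $x\approx\langle x+u/20\rangle$, which gives (b). ∎

### 5.4 Automata and Registers

**Lemma 5.** *Fix a deterministic finite automaton that reads $m$ strings in parallel. There is a circuit which, from inputs $\approx[X^1],\dots,[X^m]$, outputs for each transition a word $\approx$ the code of the string marking the positions where the run takes that transition.*

*Proof.* A transition is a pair $a=(q,w)$ of a state and a letter $w\in\mathbb F_2^m$. Let $q_0$ be the initial state. For $0\le j\le L$, let $Y^a$ mark the positions below $j$ where the run takes $a$. Let $c_j$ consist of the codes of all the tensors
$$Y^a,\qquad Y^a\otimes Y^{a'},\qquad Y^a\otimes X^l .$$
This is a path. We construct a stepper for it.

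Call a string *available* if it is a sum of simple images of the $Y^a$, possibly plus $\mathbf e_0$. By bilinearity and Lemma 3(b), the stored tensors and the inputs give the code of the outer product of an available string with another one or with an $X^l$. They therefore also give the pointwise product. An example of an available string is
$$U^q=\mathbf 1[q=q_0]\,\mathbf e_0+\mathrm{sh}\sum_{a\text{ leads to }q}Y^a .$$

The stepper decodes each component and tests that the stored outer products are correct. It also tests
$$Y^a\circ Y^{a'}=0\ \ (a\ne a'),\qquad Y^{(q,w)}\circ X^l=w_lY^{(q,w)},\qquad Y^{(q,w)}\circ U^q=Y^{(q,w)} .$$
The first identity says that each position carries at most one transition. The second says that this transition reads the correct letter. The third says that it starts from $q_0$ at position 0, and otherwise continues a transition marked at the previous position. So all tests pass exactly for the tuples $c_j$. The score is the sum of the scores of Lemma 3(a) and of the indicators of failed tests, capped at 1.

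Put $Y=\sum_aY^a$. At vertex $j$, the available strings
$$E=\mathbf e_0+Y+\mathrm{sh}\,Y,\qquad E'=Y+\mathrm{sh}^{\top}Y$$
equal $\mathbf e_j$ and $\mathbf e_{j-1}$, where $\mathbf e_L=\mathbf e_{-1}=0$. The sums of the bits of $E\circ U^q$ and $E\circ X^l$ identify the next transition $a$. The successor adds $E$ to $Y^a$. Likewise, the sums of the bits of $E'\circ Y^a$ identify the last transition, and the predecessor adds $E'$ to its string.

For each of the finitely many choices of $a$, the new strings are available, so the new outer products can be computed. The stepper computes all choices and selects the correct one. Thus (S1) and (S2) hold. Apply Lemma 4 with drive 1. Slot 0 is then $\approx c_L$. ∎

In particular, circuits can compute the final state of an automaton, and the code of any string that it writes letter by letter.

Now let $c_j$ be the code of the binary expansion of $j$, least significant bit first, for $0\le j\le T=2^L-1$. This path has a stepper. It decodes by Lemma 3(a), applies Lemma 5 to the automata that add and subtract one, and keeps the old value on overflow. We call the resulting circuit of Lemma 4 a *register*. Its *position* is a minimizer $x\in[0,T]$ of $\|F-\Gamma(x)\|$.

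## 6 The Lower Bound

### 6.1 The Games

We need an expander. For some constant $0<\rho\le1/100$ and all large $n$, there is a bipartite multigraph with the following properties. It has $2n$ *cells* of degree 64 and $n$ *checks* of degree 128, and every set of $m\le2\rho n$ cells has at least $60m$ neighbors.

Indeed, match the half-edges at random. Each edge leaving a set of $m\le n$ cells hits a previously reached check with probability at most $128m/n$. The failure probability is at most $\sum_{m\le 2\rho n}(2en/m)^m2^{64m}(128m/n)^{4m}$, which is below 1 for small ρ. We write $\mathcal N(a)$ for the multiset of neighbors of check $a$.

Each cell contains a register. Given $\theta\in[0,1]^n$, the drives are as follows.

- For a cell $i\le n$, the drive is $\theta_i$ minus the weighted mean, over the readings $j$ of its register, of $j/2^L$ truncated to ten bits.
- For a cell $n+a$, consider every choice of one reading from each register involved, and compute the sign of $\sum_{i\in\mathcal N(a)}j_i-128\,j_{n+a}$, with zero counted as positive. An automaton with a bounded carry does this, so Lemma 5 applies. The drive is the mean of these signs, weighted by the products of the weights.

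**Lemma 6.** *There is $\delta>0$ such that the following holds for all $L\ge10$. Call a cell sound if all its gates hold within δ and, for $i\le n$, its input is within δ of $\theta_i$. Let $x_i$ denote the positions.*

*(a) If cell $i\le n$ is sound, then $|2^{-L}x_i-\theta_i|\le1/200$.*

*(b) If cell $n+a$ and all cells of $\mathcal N(a)$ are sound, then $\big|\sum_{i\in\mathcal N(a)}x_i-128\,x_{n+a}\big|\le384$.*

*(c) If a cell is sound in two assignments, and each of its words differs by at most $2\delta$ between them, then its two positions differ by at most 1.*

*Proof.* Take a sequence of counterexamples with $\delta\to0$.

(a) The drive is within $2^{-9}+o(1)$ of $\theta_i-2^{-L}x_i$. If this difference exceeds $1/200$, then $x_i\approx T$ by Lemma 4(b), which contradicts $\theta_i\le1$. If it is below $-1/200$, then $x_i\approx0$, which contradicts $\theta_i\ge0$.

(b) Replacing positions by readings changes the expression by at most 256. If it exceeds 384, the drive is $\approx1$. Then $x_{n+a}\approx T$, so the expression is at most $o(1)$, a contradiction. The other sign is symmetric.

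(c) This is the uniqueness in Lemma 4(a). ∎

We now define a game $\mathcal G_\theta$ with a prescribed large number $|S|$ of states. Let $t$ be the least integer such that $L=t^3$ satisfies
$$2^L\ge200\cdot1280^{\lceil\log_2|S|\rceil}.\tag{5}$$
Let $W=\exp(O(\ln^{2/3}|S|))$ be the size of the largest index set.

Give each word $W$ wires from Lemma 2, with $\zeta=\delta/2$, divided equally among its points. The value of the word at a point is the mean of $y$ over the wires of that point. Each gate argument $K_lf_l(\omega)$ then has the form $\Lambda e$, as Lemma 2 requires.

Cell $i\le n$ also has $W$ *heads* states and $W$ *tails* states. They belong to player 2, pay player 1 the rewards 1 and 0 respectively, pay player 2 nothing, and lead to a random sink. The wires of the input of cell $i$ use the identity function. They read a uniform heads state with probability $\theta_i$, and a uniform tails state otherwise. Nothing else depends on θ.

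Take the largest $n$ for which the cells occupy at most $|S|/2$ states, and let the remaining states be sinks. Then $n=\Theta(|S|/W)$. Every state has two actions, possibly identical.

Let μ and ν be uniform. The kernels preserve uniform distributions, and each word is read by boundedly many gates. Hence $\sum_s\Lambda_s(s')$ is bounded by a constant independent of β. Choose β below its reciprocal. Under any strategy and at any time, each non-sink then has probability at most $1/|S|$. The sinks are equally likely, so each has probability at most $2/|S|$. Thus $C\le4$.

### 6.2 Rigidity of Weak Equilibria

**Lemma 7.** *There is an absolute constant $c_0>0$ with the following property. Let $K\le|S|$, and for $0\le l\le K$ let $\pi_l$ be a weak $c_0\gamma$-Nash equilibrium of $\mathcal G_{\theta^l}$. Suppose that any two consecutive joint strategies coincide for one of the players. Then*
$$\sum_{i\le n}(\theta^0_i-\theta^K_i)^2\le n/28 .$$

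*Proof.* By Markov's inequality, each $\pi_l$ has at most $c_0|S|/\beta^3$ irrational states. Call a cell *good* if it contains at most $\delta W/4$ of them. For $c_0$ small enough, all but $\rho n/260$ cells are good.

By Lemma 2, a good cell is sound. Its words depend only on $\pi^2$, and they are within δ of words that depend only on $\pi^1$. By Lemma 6(c), a cell that is good at two consecutive times therefore moves by at most 1.

We claim that if $|l-l'|\le2^m$, then all but $\rho n$ cells move by at most $1280^m$ between times $l$ and $l'$. The case $m=0$ has just been shown.

Assume the claim for $m$. Let $|l-l'|\le2^{m+1}$, and let $\Delta_i$ be the displacement of cell $i$. Splitting the interval in two gives $|\Delta_i|\le2\cdot1280^m$ outside a set $U$ of at most $2\rho n$ cells.

By expansion, at least $(2\cdot60-64)|U|$ checks have exactly one edge to $U$. At least $55|U|$ of these checks $a$ also satisfy $n+a\notin U$. Since cells have degree 64, at least three quarters of the cells of $U$ are adjacent to such a check, and distinct cells have distinct checks.

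At most $2\cdot65\cdot\rho n/260=\rho n/2$ checks involve a cell that is not good at time $l$ or $l'$. So, for all but $|U|/4+\rho n/2\le\rho n$ cells $i\in U$, Lemma 6(b) applies to such a check at both times. It gives
$$|\Delta_i|\le768+255\cdot2\cdot1280^m\le1280^{m+1}.$$
This proves the claim.

By (5) and Lemma 6(a), $|\theta_i^0-\theta^K_i|\le3/200$ for all but $2\rho n\le n/50$ indices $i\le n$. The lemma follows. ∎

### 6.3 Samples and Communication

**Theorem 2.** *There are absolute constants $c_0,c_1>0$ such that the following holds for every $\gamma\in(0,1)$ and every large enough $|S|$. There is a family of two-player turn-based MGs with $|S|$ states, two actions per state, known rewards, uniform μ and ν, and $C\le4$. If a $(k,b)$-protocol returns a stationary weak $c_0\gamma$-Nash equilibrium with probability at least $\eta$ in every game of the family, then*
$$(k+|S|)\,\big(b+1+\ln(1/\eta)\big)\ \ge\ |S|^2\exp\big(-c_1\ln^{2/3}|S|\big).$$

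*Proof.* We use the games $\mathcal G_\theta$. Since $n=\Theta(|S|/W)$, we may assume $k\le n^2$.

Draw θ uniformly from $[0,1]^n$, and let $\mathsf P$ be the law of $(\theta,D^1,D^2)$. Fix a seed with success probability at least η. Then fix the message that contributes most to this probability. Each $\pi^i$ is now a function of $D^i$ alone. The event $\mathcal E$ that the pair is a weak $c_0\gamma$-Nash equilibrium of $\mathcal G_\theta$ has probability $\eta_0\ge\eta2^{-b}$.

Put $K=\lceil2k/n\rceil+2\le|S|$, and build a chain of $K+1$ triples. The first has law $\mathsf P$. Each step keeps one batch, alternately $D^1$ and $D^2$, and redraws θ and the other batch from their conditional law given the kept batch.

*The chain stays in $\mathcal E$ with probability at least $\eta_0^{K+1}$.* Build the same chain from $\mathsf Q=\mathsf P(\cdot\,|\,\mathcal E)$. All its triples have law $\mathsf Q$, so it stays in $\mathcal E$. Its divergence from the first chain is given by the chain rule. The first triple contributes $\ln(1/\eta_0)$. Each step contributes $\ln(1/\eta_0)$ minus the divergence between the marginals of the kept batch. The total is at most $(K+1)\ln(1/\eta_0)$, and data processing gives the claim.

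*The chain forgets θ.* A sample carries information about θ only when it enters a heads or tails state. It is then one toss of a coin with bias $\theta_i$. Whether this happens, and for which $i$, does not depend on θ.

Condition on the numbers $m_{l,i}$ of tosses of coin $i$ in the batch kept at step $l$. The coordinates of θ then evolve independently, with uniform marginals. The Beta posterior gives
$$E\big[\theta^{l}_i-\tfrac12\,\big|\,\theta^{l-1}_i\big]=\frac{m_{l,i}}{m_{l,i}+2}\big(\theta^{l-1}_i-\tfrac12\big).$$
Let $\bar m_i$ be the mean of $m_{l,i}$ over the $K$ steps. By convexity, the correlation between $\theta^0_i$ and $\theta^K_i$ is at most $\exp(-2K/(\bar m_i+2))$.

Since $\sum_i\bar m_i\le k$, at least half of the coordinates have $\bar m_i\le2k/n$. For these,
$$E(\theta^0_i-\theta^K_i)^2\ge(1-e^{-2})/6\ge1/7 .$$
The sum in Lemma 7 therefore has mean at least $n/14$. By Hoeffding's inequality, it is at most $n/28$ with probability at most $e^{-n/392}$.

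By Lemma 7, this last event occurs whenever the chain stays in $\mathcal E$. Hence $\eta_0^{K+1}\le e^{-n/392}$. Using $K+1\le2k/n+4$, we obtain
$$(k+2n)\big(b+\ln(1/\eta)\big)\ge n^2/784 ,$$
which proves the theorem. ∎

The proof only uses the number of possible messages. It still applies when the message is sent by a mediator who knows the game. The theorem also limits the stability of a centralized learner.

**Corollary 2.** *Let $\varepsilon=c_0\gamma$. Run a learner with the same seed on two independent batches of size $k$, and call its outputs $\pi$ and $\pi'$. Suppose that in every game of Theorem 2, with probability at least $1/2$, both $\operatorname{gap}(\pi)\le\varepsilon/2$ and $E_{s\sim\mu}|\pi(1|s)-\pi'(1|s)|\le\varepsilon/(16V^2)$. Then $k\ge|S|^{2-o(1)}$.*

*Proof.* State probabilities never exceed $2/|S|$. By (1), replacing $\pi^2$ with $\pi'^2$ changes any expected value by at most $\varepsilon/4$, whatever player 1 does. So $(\pi^1,\pi'^2)$ is a weak ε-Nash equilibrium, obtained with $b=0$. ∎

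## 7 Conclusion

We have studied the cost of learning weak equilibria from private batches. With uniform data and the other parameters fixed, the cost is nearly linear in $|S|$ for zero-sum games, for common-payoff games and for time-dependent strategies. For stationary strategies in general-sum games, at a small constant accuracy, the product $(k+|S|)(b+1)$ must reach $|S|^{2-o(1)}$. Sampling from the Bellman residual attains $O(|S|^2)$.

Several questions remain. The constant $c_0$ is small and we have not estimated it. The two bounds differ by a factor $\exp(O(\ln^{2/3}|S|))$. The lower bound assumes that batches are not collected adaptively, and the protocol of Section 4 is not computationally efficient.
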